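# Saddle-Point ADMM Without Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-sum games with block-separable objectives arise in communication, routing, and robust optimization. The saddle-point alternating direction method of multipliers (SP-ADMM) solves such games block by block, and it is known to converge when both players have optimal Lagrange multipliers. We study the method without this assumption. We prove that its iterates converge on every feasible problem with compact convex constraints and a continuous, strictly convex-strictly concave objective. For general convex-concave objectives, we show that the iterates approach the set of saddle points if the dual iterates of one player are bounded. Finally, we construct a bilinear game with a unique saddle point on which the method does not converge, so these two conditions cannot both be removed.

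## I. Introduction

In a decomposable zero-sum game, the objective is a sum over blocks, and each player has a global constraint that ties its blocks together:

$$
\begin{aligned}
\min_{x_a}\max_{x_b}\quad &F(x_a,x_b)=\sum_{i=1}^N f_i(x_{a,i},x_{b,i})\\
\text{subject to}\quad &x_a\in\mathcal X_a,\quad x_b\in\mathcal X_b,\\
&x_{a,i}\in\mathcal X_{a,i},\quad x_{b,i}\in\mathcal X_{b,i},\quad i=1,\dots,N.
\end{aligned}\tag{1}
$$

Throughout, the sets are compact and convex, and the problem is feasible. Each $f_i:\mathcal X_{a,i}\times\mathcal X_{b,i}\to\mathbb R$ is convex and lower semicontinuous in its first argument, and concave and upper semicontinuous in its second.

Karabag, Fridovich-Keil, and Topcu [1] proved that SP-ADMM converges on (1) if the Lagrangian of the split problem has a saddle point. Problem (1) always has a saddle point, but its Lagrangian may not. This can happen when local and global constraints touch tangentially, or when an objective has infinite slope at the boundary. The Lyapunov function of [1], which measures the distance to optimal multipliers, is then undefined.

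We obtain three main results for the unmodified algorithm.

1. Every block in which the objective is continuous and strictly convex (strictly concave for the maximizer) converges. This needs no multipliers, constraint qualification, smoothness, or modulus of convexity (Proposition 2).
2. Without strictness, the iterates approach the saddle set if one player's dual iterates are bounded. For bounded objectives, Slater's condition for one player suffices (Proposition 3).
3. With neither condition, the minimizer's worst feasible strategy can be a cluster point of its iterates, even though all residuals vanish (Proposition 4).

## II. Related Work

*Splitting methods for games:* SP-ADMM is Douglas–Rachford splitting [2], [3] applied to the saddle operator of the local problem and the normal cone of the global constraints. The classical convergence theory requires the sum of these operators to have a zero, which is the assumption of [1]. Related methods have ergodic rates under Slater's condition [4], or last-iterate guarantees derived from a KKT point [5], [6].

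*Minimization without multipliers:* The closest work is by Ryu, Liu, and Yin [7]. For convex minimization under strong duality, they identify the lower limit and the limiting running mean of the Douglas–Rachford objective values without a dual solution. Our preliminary Proposition 1 adapts their Lemmas 4 and 5 to games. Andrews, Carpentier, and Taylor [8] prove last-iterate results without multipliers for the augmented Lagrangian method; see also [9]. Their analysis uses descent of a convex dual function. In a game the dual function is itself a saddle function, and the dual iterates can rotate. Our counterexample exploits this rotation.

*Inconsistent inclusions:* The papers [10], [11] prove convergence of Douglas–Rachford iterates to a zero of a minimally shifted problem, and [11] treats uniformly monotone operators. For (1) the minimal shift is zero, so such a zero exists only under the assumption of [1].

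*Finite-dimensional trajectories:* The proof of Proposition 2 bounds the variation of a trajectory along selected directions. This idea is inspired by rectifiability proofs for self-contracted curves [12], [13], although our trajectories need not be self-contracted.

## III. Notation and Preliminaries

### A. Notation

Subscripts $a$ and $b$ refer to the minimizer and the maximizer. We write $x=(x_a,x_b)\in\mathbb R^n$, and similarly for other vectors. Let

$$
\mathcal C_a=\prod_i\mathcal X_{a,i},\quad \mathcal C_b=\prod_i\mathcal X_{b,i},\quad
\mathcal C=\mathcal C_a\times\mathcal C_b,\quad \mathcal X=\mathcal X_a\times\mathcal X_b .
$$

The feasible set is $\mathcal K=\mathcal C\cap\mathcal X$, and $\mathcal S$ is the set of saddle points of (1). The projection onto a closed convex set $V$ is $P_V$. The letter $c$ denotes constants that may depend on the problem, the penalties, and the initialization, but not on the iteration.

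### B. Preliminaries

For $x,y\in\mathcal C$, define
$$G(x,y)=F(x_a,y_b)-F(y_a,x_b).$$
This function is antisymmetric and lower semicontinuous in $x$. A point $x\in\mathcal K$ belongs to $\mathcal S$ if and only if $G(x,y)\le0$ for all $y\in\mathcal K$.

We use two standard theorems.

- A real convex-concave function on a product of nonempty compact convex sets, with the semicontinuity stated above, has a saddle point [14]. In particular, $\mathcal S\neq\emptyset$.
- If $T:\mathbb R^n\to\mathbb R^n$ is firmly nonexpansive, i.e., $\|Tw-Tw'\|^2\le\langle Tw-Tw',w-w'\rangle$, and $T$ has a fixed point, then every orbit of $T$ converges to a fixed point [15, Example 5.18].

## IV. Saddle-Point ADMM Without Multipliers

Given penalties $\rho_a,\rho_b>0$, SP-ADMM takes $x^{k+1}$ to be the unique saddle point on $\mathcal C$ of

$$
F(x)+\langle\lambda_a^k,x_a\rangle+\frac{\rho_a}2\|x_a-z_a^k\|^2-\langle\lambda_b^k,x_b\rangle-\frac{\rho_b}2\|x_b-z_b^k\|^2 .
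$$

This step separates over the blocks. The method then sets

$$
z_a^{k+1}=P_{\mathcal X_a}(x_a^{k+1}+\lambda_a^k/\rho_a),\qquad
\lambda_a^{k+1}=\lambda_a^k+\rho_a(x_a^{k+1}-z_a^{k+1}),
$$

and likewise for $b$. The convergence theorem of [1] has the following hypothesis, which we do **not** impose.

**Assumption 1** ([1], restated). *There are $x^*\in\mathcal K$ and $\lambda^*$ such that $(x_a^*,x_a^*)$ minimizes $F(x_a,x_b^*)+\langle\lambda_a^*,x_a-z_a\rangle$ over $\mathcal C_a\times\mathcal X_a$, and $(x_b^*,x_b^*)$ maximizes $F(x_a^*,x_b)-\langle\lambda_b^*,x_b-z_b\rangle$ over $\mathcal C_b\times\mathcal X_b$.*

Propositions 1–3 hold for all penalties and initializations. We begin with what is true for every instance. Define the computable quantity
$$\chi^k=|\langle\lambda^{k-1},x^k-z^{k-1}\rangle|.$$

**Proposition 1** (Most iterates). *The residuals $x^k-z^k$ and $z^k-z^{k-1}$ tend to zero, $\|\lambda^k\|=o(\sqrt k)$, and $\frac1k\sum_{j=1}^k\chi^j\to0$. Along any subsequence with $\chi^k\to0$, we have $\operatorname{dist}(z^k,\mathcal S)\to0$. In particular, this holds along a set of indices of density one.*

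The proof is in Appendix A. The main difficulty is to control the remaining indices.

**Proposition 2** (Strictly convex blocks). *Suppose that, for some $i$, the function $f_i$ is continuous and $f_i(\cdot,x_{b,i})$ is strictly convex for every $x_{b,i}$. Then all saddle points have the same block $x_{a,i}^*$, and*
$$x_{a,i}^k\to x^*_{a,i},\qquad z_{a,i}^k\to x^*_{a,i}.$$
*The same holds for strictly concave blocks of the maximizer. In particular, if every $f_i$ is continuous and strictly convex-strictly concave, then $x^k$ and $z^k$ converge to the unique saddle point of (1).*

Appendix B contains the proof. It connects the last iterate to a long average through at most $n$ averaging steps, each of which changes the block only slightly. If more steps were needed, the trajectory would move in more than $n$ independent directions.

For objectives that are not strict, let $R_a^k=1+\max_{j\le k}\|\lambda_a^j\|$ and $R_b^k=1+\max_{j\le k}\|\lambda_b^j\|$.

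**Proposition 3** (One regular player). *For all $k\ge1$,*
$$
\|x^k-z^{k-1}\|\le \frac{c\min\{R_a^k,R_b^k\}}{\sqrt k},\qquad
\chi^k\le\frac{c\,R_a^kR_b^k}{\sqrt k}.\tag{2}
$$
*If one player's dual iterates are bounded, then $\operatorname{dist}(z^k,\mathcal S)\to0$. This is the case if $F$ is bounded and the relative interiors of $\mathcal C_b$ and $\mathcal X_b$ intersect, or those of $\mathcal C_a$ and $\mathcal X_a$ do.*

The proof is in Appendix C. For comparison, Assumption 1 forces the dual iterates of both players to be bounded [1].

**Proposition 4** (Nonconvergence). *There is an instance of (1) with five variables per player, including scalars $\theta$ and $t$, such that:*

1. *$F=t_a-t_b+\theta_a\theta_b$, and the global constraint sets are boxes.*
2. *Each player's feasible set is the segment on which $t\in[0,1]$ and all other variables vanish. Hence $\mathcal S=\{0\}$.*
3. *SP-ADMM with $\rho_a=\rho_b=1$ and $z^0=\lambda^0=0$ satisfies $\limsup_k t_a^k=1$.*

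Appendix D gives the construction. On this instance, small primal and dual residuals do not certify near-optimality. Proposition 1 supplies a remedy for all instances: at iteration $k$, report the iterate $z^j$ with $k/2<j\le k$ that has the smallest $\chi^j$. The reported points always approach $\mathcal S$.

## V. Examples

### A. Allocation With Square-Root Utilities

Let $f_i=\sqrt{x_{b,i}}-\sqrt{x_{a,i}}+x_{a,i}x_{b,i}$ on $[0,1]^2$. By Proposition 2, SP-ADMM converges for all feasible global constraints.

Suppose these constraints force $x_{a,1}=0$. Then Assumption 1 fails, because $0$ does not minimize $-\sqrt x+\mu x$ on $[0,1]$ for any $\mu$. The constraints can be polytopes, so the sufficient condition in [1, Proposition 1] needs an additional hypothesis on the objective.

### B. Power Allocation and Routing

The channel capacity $\log(1+x_{b,i}/(\sigma_i+x_{a,i}))$ considered in [1] is strictly concave in the signal power $x_{b,i}$. The routing cost $x_{a,i}(x_{a,i}+x_{b,i})$ considered there is strictly convex in the density $x_{a,i}$. Hence the signal powers and the minimizer's densities converge under arbitrary feasible compact convex constraints.

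## VI. Conclusion

SP-ADMM does not need optimal multipliers on continuous, strictly convex-strictly concave problems. On general problems, bounded dual iterates for one player suffice, and some hypothesis is necessary. Two questions remain open. We do not give a rate in Proposition 2, and Proposition 3 gives convergence to the set $\mathcal S$ rather than to a particular point of it.

## Appendix A: Proof of Proposition 1

Multiply each player's primal variables by $\sqrt\rho$ and divide its dual variables by $\sqrt\rho$. This preserves $\chi^k$, so we may assume $\rho_a=\rho_b=1$. Discarding one iteration, we may also assume that $\lambda^0$ is normal to $\mathcal X$ at $z^0$. Define

$$
w^k=z^k+\lambda^k,\qquad p^k=w^{k-1}-w^k,\qquad g^k=p^k-\lambda^{k-1}.
$$

Then $z^k=P_{\mathcal X}w^k$, $w^k=x^k+\lambda^{k-1}$, and $p^k=z^{k-1}-x^k$. Appendices B and C use the same notation.

### A. Basic inequalities

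For $y\in\mathcal C$ and $y'\in\mathcal X$, the optimality conditions of the updates are

$$
\begin{aligned}
F(x^k)-F(y_a,x_b^k)&\le\langle g_a^k,x_a^k-y_a\rangle,&\quad 0&\le\langle\lambda_a^{k-1},z_a^{k-1}-y_a'\rangle,\\
F(x_a^k,y_b)-F(x^k)&\le\langle g_b^k,x_b^k-y_b\rangle,& 0&\le\langle\lambda_b^{k-1},z_b^{k-1}-y_b'\rangle.
\end{aligned}\tag{3}
$$

Adding within each row with $y=y'\in\mathcal K$ gives

$$
\begin{aligned}
F(x^k)-F(y_a,x_b^k)&\le\langle p_a^k,w_a^k-y_a\rangle,\\
F(x_a^k,y_b)-F(x^k)&\le\langle p_b^k,w_b^k-y_b\rangle.
\end{aligned}\tag{4}
$$

Consequently,
$$G(x^k,y)\le\langle p^k,w^k-y\rangle\le\chi^k+c\|p^k\|\qquad(y\in\mathcal K).\tag{5}$$

Let $E(j,k)=\langle p^j-p^k,w^j-w^k\rangle$. By the definitions,
$$E(j,k)=\langle g^j-g^k,x^j-x^k\rangle+\langle\lambda^{j-1}-\lambda^{k-1},z^{j-1}-z^{k-1}\rangle .$$
The last term is nonnegative by (3). Using (3) at $j$ and $k$ with $y=(x^j+x^k)/2$, we get

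$$
\begin{aligned}
\tfrac12E(j,k)\ge{}&\big[F(x_a^j,y_b)+F(x_a^k,y_b)-2F(y)\big]\\
&+\big[2F(y)-F(y_a,x_b^j)-F(y_a,x_b^k)\big].
\end{aligned}\tag{6}
$$

Each bracket is a sum over the blocks of nonnegative terms, so $E(j,k)\ge0$. Expanding squares now yields

$$
\|w^j-w^k\|^2+\|p^j-p^k\|^2\le\|w^{j-1}-w^{k-1}\|^2 .\tag{7}
$$

Thus $\|w^{k+m}-w^k\|$ is nonincreasing in $k$ for each $m$. In particular, $\|p^k\|$ is nonincreasing, and

$$\sum_{k\ge m}\|p^{k+1}-p^k\|^2\le\|p^m\|^2.\tag{8}$$

Finally, $2\langle p^j,w^j-y\rangle\le\|w^{j-1}-y\|^2-\|w^j-y\|^2$ for every $y\in\mathbb R^n$. Therefore

$$
\frac1h\sum_{j=s+1}^{s+h}\langle p^j,w^j-y\rangle\le\frac{\|w^s-y\|^2-\|w^{s+h}-y\|^2}{2h}.\tag{9}
$$

### B. Limits

Fix $x^*\in\mathcal S$ and put $\sigma_k=\langle p^k,w^k-x^*\rangle$. Since $G(\cdot,x^*)$ is bounded below on $\mathcal C$, (5) and (9) give $\|w^k\|^2=O(k)$.

By (8), $p^{k+j}-p^k\to0$ for each fixed $j$. Hence (7) implies
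$$m\lim_k\|p^k\|=\lim_k\|w^{k+m}-w^k\|\le\|w^m-w^0\|=O(\sqrt m).$$
Letting $m\to\infty$ shows that $p^k\to0$. Both residuals have norm at most $\|p^k\|$, because $P_{\mathcal X}$ and $I-P_{\mathcal X}$ are nonexpansive. All cluster points of $x^k$ therefore lie in $\mathcal K$.

Since $G(\cdot,x^*)\ge0$ on $\mathcal K$, (5) and lower semicontinuity give $\liminf\sigma_k\ge0$. On the other hand, (9) gives
$$2\sum_{j=1}^k\sigma_j+\|w^k-x^*\|^2\le\|w^0-x^*\|^2.$$
It follows that $\|w^k\|^2=o(k)$ and $\sum_{j\le k}|\sigma_j|=o(k)$. As $\chi^j\le|\sigma_j|+c\|p^j\|$, the running mean of $\chi^j$ tends to zero. A nonnegative sequence with this property tends to zero along a set of density one.

Along any subsequence with $\chi^k\to0$, (5) shows that every cluster point $\bar x$ satisfies $G(\bar x,y)\le0$ for all $y\in\mathcal K$. Thus $\bar x\in\mathcal S$. ∎

## Appendix B: Proof of Proposition 2

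We first derive the proposition from the following lemma, and then prove the lemma.

**Lemma 1.** *Let $w^0,\dots,w^M\in\mathbb R^n$ with $M\ge1$, and define $p^j$ and $E(i,j)$ from these points as above. Suppose that, for some $\epsilon>0$ and all indices,*
$$E(i,j)\ge0,\qquad\|w^i-w^j\|^2\le\epsilon|i-j|.$$
*Let $\bar E(m,m')$ be the mean of $E(i,j)$ over $M-m<i\le M$ and $M-m'<j\le M$, and let $H=10^4$. Then there are integers $1=m_0\le\dots\le m_L=M$ with $L\le n$ such that*
$$\bar E(m_l,m_{l+1})\le(H+1)\epsilon\qquad(0\le l<L).$$

### A. Convergence of a strictly convex block

If $x,x'\in\mathcal S$, then $x_a$ and $x_a'$ both minimize $F(\cdot,x_b)$ over $\mathcal C_a\cap\mathcal X_a$. Strict convexity gives $x_{a,i}=x'_{a,i}$. Call this common block $\xi^*$, and write $\xi^k=x^k_{a,i}$.

Fix $\eta>0$. Consider the contribution of $f_i$ to the first bracket of (6) as a function of $(x^j,x^k)\in\mathcal C^2$. It is continuous, and it is positive on the compact set where $\|\xi^j-\xi^k\|\ge\eta$. Hence there is $c_\eta$ such that

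$$\|\xi^j-\xi^k\|\le\eta+c_\eta E(j,k)\qquad\text{for all }j,k\ge1.\tag{10}$$

For $j\ge k/2$ and $m\ge1$, (7) gives
$$
\frac{\|w^{j+m}-w^j\|^2}{m}\le\min\Big\{m\|p^{\lceil k/2\rceil}\|^2,\ \frac{\|w^m-w^0\|^2}{m}\Big\}.
$$
Since $p^k\to0$ and $\|w^m\|^2=o(m)$, the right side is bounded, uniformly in $m$, by positive numbers $\epsilon_k\to0$.

Apply Lemma 1 to $w^{k-M},\dots,w^k$ with $M=\lfloor k/2\rfloor$. Let $\bar\xi_m$ be the mean of $\xi^j$ over $k-m<j\le k$. Averaging (10) gives $\|\bar\xi_m-\bar\xi_{m'}\|\le\eta+c_\eta\bar E(m,m')$. Since $\bar\xi_1=\xi^k$, we obtain

$$\|\xi^k-\bar\xi_M\|\le n\big(\eta+c_\eta(H+1)\epsilon_k\big).$$

The sequence $\xi^j$ is bounded and, by Proposition 1, tends to $\xi^*$ along a set of density one. Hence $\bar\xi_M\to\xi^*$ as $k\to\infty$. Letting $k\to\infty$ and then $\eta\to0$ proves that $\xi^k\to\xi^*$. The residuals vanish, so $z^k_{a,i}\to\xi^*$ as well. For a block of the maximizer, use the second bracket of (6). ∎

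### B. Proof of Lemma 1

By scaling, assume $\epsilon=1$. Inequalities (7) and (9) hold, since they use only $E\ge0$ and the definition of $p^j$. Let $r(m)=\|w^M-w^{M-m}\|$, so that $r(m)\le\sqrt m$.

*Choice of the window lengths.* Write
$$E(i,j)=\langle p^i,w^i-w^M\rangle+\langle p^j,w^j-w^i\rangle+\langle p^i,w^M-w^j\rangle .$$
For $m\le m'$, each of the first two terms has mean at most $1/2$ by (9). The mean of $p^i$ has norm $r(m)/m$. Therefore

$$\bar E(m,m')\le1+\frac{r(m)}m\max_{0\le j<m'}r(j).\tag{11}$$

Start with $m_0=1$. Given $m_l$, let $m_{l+1}$ be the least $m\le M$ with $r(m_l)r(m)\ge Hm_l$. Any such $m$ exceeds $m_l$. If there is none, set $m_{l+1}=M$ and stop. In both cases (11) gives $\bar E(m_l,m_{l+1})\le H+1$.

It remains to show that the process stops within $n$ steps. Suppose it does not. Then $m_0<\dots<m_n$, and the numbers $r_l=r(m_l)$ are positive and satisfy

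$$r_{l-1}r_l\ge Hm_{l-1},\qquad\text{hence}\qquad r_l\ge H\sqrt{m_{l-1}}\qquad(1\le l\le n).\tag{12}$$

*Induction claim.* For $l=n,n-1,\dots,0$, we construct a subspace $V$ of dimension $n-l$ and an integer $t\in[0,M-m_l]$ such that

$$\sum_{j=t+1}^{t+i}\|P_Vp^j\|\le\frac{i\,r_l}{4m_l}\qquad(1\le i\le m_l).\tag{13}$$

For $l=n$, take $V=\{0\}$ and $t=0$.

Given (13), put $v=w^{t+m_l}-w^t$ and $r=\|v\|$. By (7), $r_l\le r\le\sqrt{m_l}$. By (13), $\|P_Vv\|\le r/4$. For $l=0$ this is a contradiction, since $V=\mathbb R^n$. It therefore suffices to pass from $l\ge1$ to $l-1$.

*A new direction with small variation.* Let $h=\lfloor r^2/64\rfloor$. By (12),
$$h\ge r^2/128,\qquad 2m_{l-1}\le h\le m_l.$$
Let $y$ and $y'$ be the means of $w^j$ over the integer intervals
$$J=(t,t+h],\qquad J'=(t+m_l-h,t+m_l].$$
The points indexed by $[t,t+h]$ are within $r/8$ of $w^t$. Those indexed by $[t+m_l-h,t+m_l]$ are within $r/8$ of $w^{t+m_l}$. The convex hull of all these points thus has diameter at most $5r/4$. Note that $(5r/4)^2/(2h)\le100$.

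For $j\in J$, the inequality $E\ge0$ and (9) give
$$
\langle p^j,w^j-y'\rangle\ge-\frac1h\sum_{i\in J'}\langle p^i,w^i-w^j\rangle\ge-100 .
$$
By (9), the mean of the left side over $J$ is at most $100$. Its mean absolute value is therefore at most $300$. The same argument applies to $y$, with $J$ in place of $J'$. Subtracting, we find that $Q=y'-y$ satisfies
$$\frac1h\sum_{j\in J}|\langle p^j,Q\rangle|\le600 .$$

Since $\|Q-v\|\le r/4$, we have $\|P_VQ\|\le r/2$ and $\|Q-P_VQ\|\ge r/2$. Hence $V'=V+\mathbb RQ$ has dimension $n-l+1$, and for every $p$,
$$\|P_{V'}p\|\le\|P_Vp\|+\frac2r|\langle p,Q-P_VQ\rangle|\le2\|P_Vp\|+\frac2r|\langle p,Q\rangle| .$$
Using (13) with $i=h$ and $r_l/m_l\le1/r$, we obtain

$$\sum_{j\in J}\|P_{V'}p^j\|\le\frac{1201\,h}{r}.\tag{14}$$

*A new starting time.* We use the covering argument of the rising sun lemma. Suppose that every integer $t'\in[t,t+h-m_{l-1}]$ admits a length $1\le i\le m_{l-1}$ with
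$$\sum_{j=t'+1}^{t'+i}\|P_{V'}p^j\|>\frac{2402\,i}r.$$
Concatenate such intervals, starting from $t$. They stay inside $J$ and cover more than $h-m_{l-1}\ge h/2$ indices, which contradicts (14).

Thus some $t'$ admits no such length. By (12),
$$\frac{2402}r\le\frac{2402\,r_{l-1}}{Hm_{l-1}}\le\frac{r_{l-1}}{4m_{l-1}}.$$
The pair $(V',t')$ satisfies (13) for $l-1$, which completes the induction. ∎

## Appendix C: Proof of Proposition 3

### A. Proof of (2)

Define
$$\Phi^k=\langle p^k,w^k\rangle+\langle p_a^k,x_a^k\rangle-\langle p_b^k,x_b^k\rangle-F(x^k).$$
Put $q=p^{k+1}-p^k$ and $\Delta=x^{k+1}-x^k$, so that $z^k-z^{k-1}=\Delta+q$. Use the first row of (3) at iteration $k$ with $(y,y')=(x^{k+1},z^k)$, and the second row at iteration $k+1$ with $(y,y')=(x^k,z^{k-1})$. The four inequalities sum to

$$
F(x^k)-F(x^{k+1})\le-\langle p_a^k,\Delta_a\rangle-\langle\lambda_a^{k-1},q_a\rangle+\langle p_b^{k+1},\Delta_b\rangle+\langle\lambda_b^k,q_b\rangle .
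$$

From $k$ to $k+1$, the three inner products in $\Phi^k$ change by
$$\langle q,w^k\rangle-\|p^{k+1}\|^2,\qquad\langle p_a^k,\Delta_a\rangle+\langle q_a,x_a^{k+1}\rangle,\qquad\langle p_b^{k+1},\Delta_b\rangle+\langle q_b,x_b^k\rangle,$$
respectively. Since $w^k=x^k+\lambda^{k-1}$, the minimizer's dual variable cancels:

$$
\begin{aligned}
\Phi^{k+1}-\Phi^k+\|p^{k+1}\|^2&\le\langle q_a,x_a^k+x_a^{k+1}\rangle+\langle q_b,\lambda_b^{k-1}+\lambda_b^k\rangle\\
&\le cR_b^k\|p^{k+1}-p^k\| .
\end{aligned}\tag{15}
$$

Fix $y\in\mathcal K$. By semicontinuity, $F(y_a,\cdot)$ is bounded above and $F(\cdot,y_b)$ is bounded below. The two inequalities in (4) therefore give

$$-c-cR_b^k\|p^k\|\le\Phi^k\le\langle p^k,w^k\rangle+c+cR_b^k\|p^k\| .\tag{16}$$

For $m\ge1$, (9) provides $s\in(m,2m]$ with $\langle p^s,w^s\rangle\le\|w^m\|^2/(2m)\le c$. Sum (15) over $s\le k<4m$. By (16), (8), the Cauchy–Schwarz inequality, and the monotonicity of $\|p^k\|$,
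$$2m\|p^{4m}\|^2\le c+cR_b^{4m}\sqrt m\,\|p^m\| .$$

Since $R_b^m\ge1$ is nondecreasing, the numbers $u_m=\sqrt m\|p^m\|/R_b^m$ satisfy $u_{4m}^2\le c+cu_m$. They are therefore bounded along the powers of $4$. Monotonicity then gives $\|p^k\|\le cR_b^k/\sqrt k$ for all $k$. Exchanging the players proves the first bound in (2). The second follows from $\chi^k\le(R_a^k+R_b^k)\|p^k\|$.

### B. One regular player

If $R_b^k$ is bounded, then (2) and $R_a^k=o(\sqrt k)$ give $\chi^k\to0$. Proposition 1 then shows that $\operatorname{dist}(z^k,\mathcal S)\to0$.

Now suppose that $F$ is bounded and that the relative interiors of $\mathcal C_b$ and $\mathcal X_b$ intersect. Then $\mathcal X_b-\mathcal C_b$ contains a ball of some radius $\delta>0$ about $0$ in its span $U$. Adding the inequalities in the second row of (3) gives
$$\langle\lambda_b^{k-1},y_b'-y_b-p_b^k\rangle\le c\qquad(y_b'\in\mathcal X_b,\ y_b\in\mathcal C_b).$$
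Since $p_b^k\in U$, we get $(\delta-\|p_b^k\|)\|P_U\lambda_b^{k-1}\|\le c$. Thus $P_U\lambda_b^k$ is bounded. The orthogonal component is also bounded, because $w_b^k-w_b^0\in U$ and $z_b^k$ is bounded. The argument for the minimizer is symmetric. ∎

## Appendix D: Proof of Proposition 4

We construct the local sets as limits of polytopes. At each stage, the dual iterates follow a helix that drifts slowly and rotates faster. Far from the origin, the rotation briefly makes a vertex with $t_a$ close to $1$ attractive to the minimizer.

### A. Setting

Take $N=1$. In this appendix, numerical subscripts on $y$ and $\lambda$ denote coordinates, and a statement without a player subscript applies to each player. A player's variable is $x=(y,\theta,t)\in\mathbb R^3\times\mathbb R\times\mathbb R$. Let
$$F=t_a-t_b+\theta_a\theta_b,\qquad\mathcal X_a=\mathcal X_b=\{0\}\times[-1,1]^2 .$$

All local sets will lie in $\mathbb R^3\times[-1,1]^2$. The dual variables of $\theta$ and $t$ then remain zero. Writing $\lambda\in\mathbb R^3$ for the others, the state of a player is $w=(\lambda,\theta,t)$. A sequence of states is an orbit of SP-ADMM exactly when
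$$x^k=(\lambda^k-\lambda^{k-1},\theta^k,t^k)$$
minimizes $\langle\pi^k,\cdot\rangle$ over the player's local set, where

$$
\begin{aligned}
\pi_a^k&=(\lambda_a^k,\ \ \theta_b^k+\theta_a^k-\theta_a^{k-1},\ \ 1+t_a^k-t_a^{k-1}),\\
\pi_b^k&=(\lambda_b^k,\ -\theta_a^k+\theta_b^k-\theta_b^{k-1},\ \ 1+t_b^k-t_b^{k-1}).
\end{aligned}\tag{17}
$$

This is a strongly monotone variational inequality in $x^k$. It defines a map $T_{\mathcal C}:w^{k-1}\mapsto w^k$ for all nonempty compact convex local sets, feasible or not. By compactness and uniqueness, $T_{\mathcal C}w$ is jointly continuous in $w$ and $\mathcal C$, with the Hausdorff metric on sets. When we add the variational inequalities for two inputs, the skew terms cancel, which shows that $T_{\mathcal C}$ is firmly nonexpansive.

Let $\mathbf t$ be the unit vector of the coordinate $t$. For $0<\delta\le1/2$, let $\mathcal P(\delta)$ be the class of instances in which each local set has the form
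$$\operatorname{conv}\big(\{-\delta\mathbf t,\mathbf t\}\cup V\big),\qquad V\text{ a finite subset of }\{y_1>0\}.$$
By (17), the fixed points of such an instance are the states $(\lambda,0,-\delta)$ with

$$\langle\lambda,y\rangle+t+\delta\ge0\qquad\text{for all }(y,\theta,t)\in V.\tag{18}$$

Fixed points exist, since we may take $\lambda_1$ large. The orbit from $0$ therefore converges to a fixed point $w^\infty(\mathcal C)$.

**Lemma 2.** *Let $0<\delta\le1/4$, $\mathcal C\in\mathcal P(2\delta)$, and $k_*\in\mathbb N$. Arbitrarily close to $\mathcal C$ there is $\mathcal C'\in\mathcal P(\delta)$ whose orbit from $0$ has $t_a^k>1-3\delta$ for some $k>k_*$. Its sets $V$ are obtained from those of $\mathcal C$ by adding points within $3\delta$ of the segment $[0,\mathbf t]$.*

Assume the lemma for now. Start from $\mathcal C^1\in\mathcal P(1/2)$ with $V=\emptyset$. For $j\ge2$, use the lemma to construct $\mathcal C^j\in\mathcal P(2^{-j})$ with $t_a^k>1-3\cdot2^{-j}$ at some time $k>j$. By continuity, this inequality persists within some distance $2\varepsilon_j>0$ of $\mathcal C^j$. We choose $\varepsilon_{j+1}\le\varepsilon_j/2$ and take $\mathcal C^{j+1}$ within $\varepsilon_j$ of $\mathcal C^j$.

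The local sets converge to
$$\operatorname{conv}\Big([0,\mathbf t]\cup\bigcup_jV^j\Big).$$
This set is compact, since the added points accumulate only on $[0,\mathbf t]$. All added points have $y_1>0$, so its intersection with the global set is $[0,\mathbf t]$. The limit instance is within $2\varepsilon_j$ of every $\mathcal C^j$ with $j\ge2$, and hence $\limsup t_a^k=1$. This proves Proposition 4, given Lemma 2.

### B. Two operations

*Following an orbit.* Let $\mathcal C^\omega\to\mathcal C\in\mathcal P(\delta)$ as $\omega\to0$. Let $\hat w^k$ be an orbit of $\mathcal C^\omega$ with
$$\limsup_{\omega\to0}\|\hat w^0-w^\infty(\mathcal C)\|<\eta.$$
By continuity, there is $k_0$ such that, for small $\omega$, the orbit $w^k$ of $\mathcal C^\omega$ from $0$ satisfies $\|w^{k_0}-\hat w^0\|<\eta$. Nonexpansiveness gives

$$\|w^{k_0+k}-\hat w^k\|<\eta\qquad(k\ge0).\tag{19}$$

*Moving the limit.* Let $\mathcal C\in\mathcal P(\delta)$ have limit $(\lambda^\infty,0,-\delta)$. Let $u\in\mathbb R^3$ have first coordinate $1$ and satisfy $\langle u,y\rangle\ge0$ on $V_a\cup V_b$. Given $L>0$, put $\lambda'=\lambda^\infty+Lu$. For small $\omega$ with $L/\omega\in\mathbb N$, add to $V$ the point
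$$x'=(\omega u,0,t'),\qquad t'=-\delta-\omega\langle\lambda',u\rangle .$$

The states $(\lambda^\infty+k\omega u,0,t')$, $0\le k\le L/\omega$, form an orbit of the new instance. Indeed, by (18), every $x$ in the old local set satisfies
$$\langle\pi^k,x'\rangle\le-\delta\le\langle\pi^k,x\rangle.$$
This orbit ends within $O(\omega)$ of $(\lambda',0,-\delta)$, which is a fixed point by (18). By (19) and nonexpansiveness, the new limit is within distance $1$ of $(\lambda',0,-\delta)$ for small $\omega$. We call this arbitrarily small change of the instance a *move along $u$*.

### C. Proof of Lemma 2

*Preparation.* Choose $\alpha\in(0,1]$ with $y_1>\alpha(|y_2|+|y_3|)$ on $V_a\cup V_b$. Put
$$u=(1,\alpha,0),\qquad\beta=1+\alpha^{-2}\ge2,\qquad h=4\beta .$$
Make a move along $(1,0,\alpha)$, followed by a move along $(1,0,0)$. We keep the names $\mathcal C$ and $V$ for the result, and note that $\langle u,y\rangle>0$ on $V$. Obtain $\lambda^\circ$ from the limiting multiplier by adding $\delta/2$ to each player's first coordinate. Define
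$$\Lambda^\circ=\lambda_{a,3}^\circ+\mathrm i\lambda_{b,3}^\circ\in\mathbb C,\qquad r=|\Lambda^\circ|,\qquad\ell=\sqrt{h/r}.$$

We choose the lengths of the two moves so that

$$h\ell\le\delta/4,\qquad\lambda_1^\circ y_1+\lambda_2^\circ y_2-r|y_3|+t+2\delta>0\quad\text{on }V.\tag{20}$$

This is possible for the following reasons. The first move makes $r$ as large as needed. The second makes $\lambda_1^\circ$ as large as needed, while changing the other coordinates by at most $1$. This gives the strict inequality for all points present before the second move. The last added point has $y_2=y_3=0$, so for it the inequality follows from (18) and the shift by $\delta/2$. Note that $\ell\le1/128$.

These data are now fixed. Asymptotic notation below refers to $\omega\to0$, and $\omega$ is taken sufficiently small.

*The added points.* Put $\gamma=\sqrt{\omega(1+\omega)}$. For a number $s>0$ chosen below, define

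$$
d_0=(h\omega u,0,-2\delta),\qquad d_1=\big((0,0,\gamma),1,0\big),\qquad d_2=\big(-s(0,\alpha^{-1},1),0,1\big),
$$
$$
\Pi_b=\{d_0+\theta d_1:|\theta|\le\omega^{1/4}\},\qquad\Pi_a=\Pi_b+[0,1]\,d_2 .
$$

We first use $\Pi_a$ and $\Pi_b$ themselves as the local sets. Write
$$\Lambda^k=\lambda_{a,3}^k+\mathrm i\lambda_{b,3}^k,\qquad\Theta^k=\theta_a^k+\mathrm i\theta_b^k,\qquad t_a^k=-2\delta+\tau^k.$$
Consider the orbit that starts from $\lambda^0=\lambda^\circ$, $\Theta^0=-\mathrm i\omega\Lambda^\circ/\gamma$, and $t^0=-2\delta$.

By (17), $\Lambda^k=\Lambda^{k-1}-s\tau^k+\gamma\Theta^k$. Moreover, $\Theta^k$ minimizes, over the square $|\theta_a|,|\theta_b|\le\omega^{1/4}$, the real linear form with coefficient vector
$$\gamma\Lambda^k-\mathrm i\Theta^k+\Theta^k-\Theta^{k-1}.$$
Thus $(\Lambda^k,\Theta^k)=T'(\Lambda^{k-1}-s\tau^k,\Theta^{k-1})$, where $T'$ is nonexpansive by the argument used for $T_{\mathcal C}$. The unforced orbit of $T'$ is
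$$\hat\Lambda^k=(1+\mathrm i\omega)^{-k}\Lambda^\circ,\qquad\hat\Theta^k=-\mathrm i\omega\hat\Lambda^k/\gamma,$$
because the coefficient vector vanishes along it and $|\hat\Theta^k|\le r\sqrt\omega$.

Define
$$\psi^k=\lambda_{a,2}^k/\alpha+\lambda_{a,3}^k,\qquad\hat\psi^k=\lambda_{a,2}^\circ/\alpha+kh\omega+\operatorname{Re}\hat\Lambda^k.$$
Optimality in the direction $d_2$, the update of $\lambda_{a,2}$, and the nonexpansiveness of $T'$ give

$$\tau^k=P_{[0,1]}(\tau^{k-1}+s\psi^k-1),\qquad|\psi^k-\hat\psi^k|\le\beta s\sum_{j=1}^k\tau^j .\tag{21}$$

*Choice of $s$.* Write $\hat\Lambda^k=r_ke^{-\mathrm i\varphi_k}$. Here $r_k=r(1+\omega^2)^{-k/2}$, and $\varphi_k$ increases by $\arctan\omega$ per step. Then

$$\hat\psi^k-\hat\psi^{k-1}=\omega(h-r_k\sin\varphi_k).\tag{22}$$

Let $k_1$ be the first integer $k\ge\ell/(h\omega^2)$ at which $\varphi_k$ is within $\omega$ of $-2\ell$ modulo a full turn. Shift all phases by whole turns so that $|\varphi_{k_1}+2\ell|\le\omega$. We have $k_1=\ell/(h\omega^2)+O(1/\omega)$. Since $\hat\psi$ does not depend on $s$, we may set
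$$s=1/\hat\psi^{k_1}=(1+o(1))\,\omega/\ell .$$

We claim that $\hat\psi^k\le\hat\psi^{k_1}$ for all $k\le k_1$. For $k_1-3/\omega\le k\le k_1$, the phase lies in $[-3.1,0]$, so (22) is positive. For smaller $k$, we use $r_j-r_{j+1}\le r\omega^2$ and $r\ell^2=h$ to obtain
$$\hat\psi^{k_1}-\hat\psi^k\ge(k_1-k)(h\omega-r\omega^2)-r\varphi_{k_1}^2/2\ge3h-2h-o(1)>0 .$$
This proves the claim. The unforced motion with $\tau^k=0$ therefore satisfies the optimality conditions up to time $k_1$. By uniqueness, it is the orbit.

*The excursion.* Let $k_2=k_1+\lceil1/s\rceil$. For $k_1<k\le k_2$,
$$-2\ell-o(1)\le\varphi_k\le-\ell+o(1),\qquad r_k=re^{-\ell/(2h)}+o(1).$$
Hence (22) is at least $\frac34\omega r\ell=\frac34h\omega/\ell\ge2\beta s$. By (21) and $\tau^j\le1$, for $1\le j\le k_2-k_1$ we get
$$\psi^{k_1+j}\ge1/s+\beta sj,\qquad\tau^{k_1+j}\ge\min\{1,\ \tau^{k_1+j-1}+2s^2j\}.$$
Thus $\tau^k$ is nondecreasing up to time $k_2$, and $\tau^{k_2}=1$. In other words, $t_a^{k_2}=1-2\delta$.

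*Restoring the other points.* Let $\mathcal C'$ have local sets
$$\operatorname{conv}\big(\{-\delta\mathbf t,\mathbf t\}\cup V\cup\Pi\big).$$
The vertices of $\Pi$ have $y_1=h\omega>0$ and lie within $3\delta$ of $[0,\mathbf t]$, so $\mathcal C'\in\mathcal P(\delta)$. As $\omega\to0$, the sets $\Pi$ converge to subsets of $[-2\delta\mathbf t,\mathbf t]$ that contain $-2\delta\mathbf t$. Hence $\mathcal C'\to\mathcal C$.

We show that the orbit above is also an orbit of $\mathcal C'$ up to time $k_2$. Since $d_0\in\Pi$, it suffices to verify

$$\langle\pi^k,x-d_0\rangle\ge0\qquad\text{for }x\in\{-\delta\mathbf t,\mathbf t\}\cup V.\tag{23}$$

Uniformly for $k\le k_2$, we have $\lambda^k=kh\omega u+O(1)$. The $\theta$-coordinate of $\pi^k$ is $o(1)$, and its $t$-coordinate lies in $[1,2]$. Also, $\langle u,y-h\omega u\rangle$ is bounded below on $V$ by a positive constant. There are three cases.

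- If $x\in\{-\delta\mathbf t,\mathbf t\}$, the left side of (23) is at least $\delta-\langle\lambda^k,h\omega u\rangle\ge\delta-2h\ell-o(1)>0$.
- If $x\in V$ and $k\le k_1$, then $\lambda^k=(\lambda_1^\circ,\lambda_2^\circ,\lambda_3^k)+kh\omega u$ with $|\lambda_3^k|\le r$, and the $t$-coordinate of $\pi^k$ is $1$. The left side of (23) is then at least the positive expression in (20), minus $o(1)$.
- If $x\in V$ and $k>k_1$, the left side is at least $kh\omega\langle u,y-h\omega u\rangle-O(1)$. This tends to infinity, since $kh\omega\ge\ell/\omega$.

This proves (23). The distance from the initial state of our orbit to $w^\infty(\mathcal C)$ tends to $\delta/\sqrt2$. By (19) with $\eta=\delta$, the orbit of $\mathcal C'$ from $0$ satisfies $t_a^{k_0+k_2}>1-3\delta$. Since $k_2\to\infty$, Lemma 2 follows. ∎
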